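# Subsampling Error Beyond the Spectral Gap: The Critical Learning Rate of Stochastic Gradient Langevin Diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Stochastic Gradient Langevin Diffusion (SGLDiff) of Jin, Liu and Latz isolates the error that data subsampling causes in Langevin methods. For non-convex potentials, the available bounds on such errors grow like a power of the mixing time, so they require a learning rate $\eta$ that is exponentially small in the inverse temperature $\beta$. We bound the error by $\eta$ times a log-determinant of the small eigenvalues of the Langevin generator. The spectral gap enters only through its logarithm. We then answer the question of when the stationary law of SGLDiff concentrates at the global minimiser. For $\eta=\beta^{-\alpha}$ in dimension $d$, it does so for every admissible problem if $\alpha>\max\{1,d/2\}$, and it fails for some problem if $\alpha<\max\{1,d/2\}$. In the counterexample for $d\ge3$, subsampling noise pumps the process uphill along a fractal arc of critical points.

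## 1 INTRODUCTION AND MAIN RESULTS

Stochastic Gradient Langevin Dynamics (SGLD; Welling and Teh, 2011) serves two purposes. At unit temperature it samples a Bayesian posterior, and at low temperature it searches for the global minimiser of a non-convex loss (Gelfand and Mitter, 1991; Raginsky et al., 2017). In both cases it uses the gradient of a random batch, which changes the stationary distribution. The usual way to bound this change is to add up the error over one mixing time. On a multimodal problem that time is exponential in $\beta$, so the guarantee needs an exponentially small learning rate.

Jin, Liu and Latz (2024) introduced SGLDiff, a continuous-time model in which subsampling is the only source of error. Their first open problem asks whether its stationary distribution concentrates at the global minimiser as $\beta\to\infty$ and $\eta\to0$. We show that, under their assumptions, the critical learning rate is
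$$\eta=\beta^{-\max\{1,\,d/2\}}.$$

The exponent has a simple explanation. A barrier amplifies the subsampling error in proportion to its height, which is only the logarithm of the time needed to cross it. However, the contributions of different barriers add up. A potential with Lipschitz gradient has room for about $\beta^{d/2}$ wells of depth $1/\beta$, and these can be arranged in series.

## 2 PROBLEM SETTING

Let $\Phi_i:\mathbb R^d\to\mathbb R$, $i\in I=\{1,\dots,N\}$, be the batch potentials, $\bar\Phi$ their mean, and $\mu_\beta\propto e^{-\beta\bar\Phi}$ the Gibbs distribution. SGLDiff is the process
$$d\theta_t=-\nabla\Phi_{\boldsymbol i(t/\eta)}(\theta_t)\,dt+\sqrt{2/\beta}\,dW_t,\tag{2.1}$$
where $\boldsymbol i$ is independent of $W$ and jumps to each other index at rate $1$. Equivalently, the index is redrawn uniformly after exponential times of mean
$$h:=\eta/N.$$
We write $\mu^\eta_\beta$ for the $\theta$-marginal of the stationary law. We compare it with $\mu_\beta$ in total variation, and we study the excess risk $\int\bar\Phi\,d\mu_\beta^\eta-\min\bar\Phi$.

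### 2.1 Contributions and outline

For **learning**, we show that

- the subsampling error of a multimodal target is controlled by its number of modes and the logarithm of its spectral gap,
- in each fixed dimension, a learning rate polynomial in $1/\beta$ suffices for global optimisation, with no condition on the critical points, and
- the exponent $\max\{1,d/2\}$ of this polynomial cannot be lowered.

On the **probabilistic side**, we use the level sets of the unknown stationary density as test functions for the spectrum. We also construct exact local stationary solutions of a switched diffusion.

Subsection 2.2 states the results, and Subsection 2.3 relates them to earlier work. Sections 3 and 4 give the lemmas and sketch the arguments. Section 5 lists open problems. Complete proofs are in Appendices A–C.

### 2.2 Main results

We use the two assumptions of Jin et al. (2024). Under them, (2.1) has a unique stationary law, with a positive continuous density.

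**Assumption 2.1.** Each $\nabla\Phi_i$ is $L$-Lipschitz.

**Assumption 2.2.** There are $K,R>0$ such that $(\nabla\Phi_i(x)-\nabla\Phi_i(y))\cdot(x-y)\ge K\|x-y\|^2$ for all $i$ whenever $\|x-y\|\ge R$.

Our first result is stated for $\beta=1$ and $\mu=\mu_1$. It concerns the dynamics
$$d\theta_t=-(\nabla\bar\Phi+\xi_{\boldsymbol i(t/\eta)})(\theta_t)\,dt+\sqrt2\,dW_t,\tag{2.2}$$
where the $\xi_i$ are $2L$-Lipschitz vector fields with $\sum_i\xi_i=0$ and $\|\xi_i\|\le B$. SGLDiff with bounded gradient noise is the case $\xi_i=\nabla\Phi_i-\nabla\bar\Phi$. Let $0=\lambda_0<\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of $-\Delta+\nabla\bar\Phi\cdot\nabla$ on $L^2(\mu)$, and set
$$\mathcal S(E):=\sum_{j\ge1}\log_+(E/\lambda_j).$$

**Theorem 2.1.** *There are absolute constants $C_1,C$ with the following property. Let Assumptions 2.1 and 2.2 hold, and let $\nu$ be the $\theta$-marginal of the stationary law of (2.2). For $0<E\le Ld$ put $\delta=C_1h(B^2+Ld)\sqrt{Ld/E}$. Then*
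$$\|\nu-\mu\|_{\rm TV}\le C\delta\,(1+\mathcal S(E)).$$
*If $\delta\le1/8$, then also $\|d\nu/d\mu\|_{L^2(\mu)}\le2\exp\{C\delta(1+\mathcal S(E))\}$.*

The choice $E=\lambda_1$ gives a bound of the familiar type, proportional to $\lambda_1^{-1/2}$. Larger $E$ can be exponentially better. For example, if $\mu$ is a mixture of $k$ distributions with spectral gaps at least $E$, then $\lambda_k\ge E$, and hence $\mathcal S(E)\le(k-1)\log_+(E/\lambda_1)$.

The second result does not need bounded noise. Define
$$\omega_1(\beta)=\beta,\qquad\omega_2(\beta)=\beta\log\beta,\qquad\omega_d(\beta)=\beta^{d/2}\quad(d\ge3).$$

**Theorem 2.2.** *Under Assumptions 2.1 and 2.2, for all $\beta\ge2$ and $\eta>0$,*
$$\|\mu_\beta^\eta-\mu_\beta\|_{\rm TV}\le C\big(h\beta\,\omega_d(\beta)+e^{-\beta}\big),$$
$$\int\bar\Phi\,d\mu^\eta_\beta-\min\bar\Phi\le C\Big(h\,\omega_d(\beta)+\frac{\log\beta}{\beta}\Big).$$
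*Here $C$ depends only on $d,L,K,R$ and $\max_i\|\nabla\Phi_i(0)\|$. If $\bar\Phi$ is a $C^2$ Morse function, both bounds hold with $\beta$ in place of $\omega_d(\beta)$ and with $C$ depending also on $\bar\Phi$.*

In particular, if $\bar\Phi$ has a unique global minimiser $\theta_*$, then $\mu^\eta_\beta\to\delta_{\theta_*}$ whenever $\beta\to\infty$ and $\eta\,\omega_d(\beta)\to0$. The third result shows that the exponent is sharp.

**Theorem 2.3.** *Let $\beta_n\to\infty$ and $\eta_n\to0$. Suppose that*

*(a) $\limsup\eta_n\beta_n>0$, or*

*(b) $d\ge3$ and $\limsup\eta_n\beta_n^{\alpha}>0$ for some $\alpha<d/2$.*

*Then there are two potentials on $\mathbb R^d$, independent of $n$ and satisfying Assumptions 2.1 and 2.2, with the following property. Their mean has a unique global minimiser, and for some neighbourhood $O$ of it,*
$$\mu^{\eta_n}_{\beta_n}(O)\le e^{-\beta_n}\quad\text{for infinitely many }n.$$
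*In case (a), the mean can be chosen smooth and Morse.*

Thus $\eta\beta\to0$ is the exact condition for convergence on all one-dimensional problems, and on all Morse problems in any dimension. It says that the subsampling noise is negligible next to the injected noise. From dimension three on, this is no longer enough in general.

### 2.3 Comparison with discrete-in-time results and related work

Jin et al. (2024) bound the Wasserstein distance between $\mu_1^\eta$ and $\mu_1$ by $C\eta^c$ with $c<1/4$, where $C$ and $1/c$ are exponential in $LR^2$. At inverse temperature $\beta$, this quantity becomes $\beta LR^2$.

For discrete-in-time SGLD, recent work has sharpened the order of the bias in the step size (Li and Wang, 2022; Paulin and Whalley, 2026; Ye et al., 2026). The non-asymptotic analyses of general non-convex potentials that we know carry a power of the inverse spectral gap, log-Sobolev constant or inverse contraction rate (Raginsky et al., 2017; Majka et al., 2020; Zou et al., 2021; Naldi et al., 2026). Large deviations describe the regime in which temperature and step size are comparable, under finiteness conditions on the critical set (Kushner, 1987; Azizian et al., 2024). Case (a) of Theorem 2.3 and the Morse threshold are what that theory predicts. Theorem 2.1 and the exponent $d/2$ lie outside it.

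For finite Markov chains, O'Cinneide (1993) bounded the sensitivity of the stationary law by the number of states. Theorem 2.1 can be read as a continuous analogue in which small eigenvalues play the role of states. Higher eigenvalues also replace the gap in Kwok et al. (2013), whose test functions are built from level sets, and in Koehler et al. (2025).

Our counterexample draws on several classical ideas. Functions that are non-constant on an arc of critical points are due to Whitney (1935), and Norton (1989) treated fractal quasi-arcs. Stochastic approximation usually excludes them by a Sard condition (Benaïm, 1999). Transport by unequal temperatures is known in physics (Büttiker, 1987; Filliger and Reimann, 2007). The logarithmic energy estimate in Appendix C follows Moser (1961).

## 3 APPROXIMATING THE GIBBS DISTRIBUTION

We begin in the setting of Theorem 2.1. If $\delta>1/8$ there is nothing to prove, so we assume $\delta\le1/8$. Put $\Lambda=Ld$, $\varepsilon=h(B^2+\Lambda)$ and $\pi=\mu\otimes\mathrm{Unif}(I)$. For a function $g(x,i)$, write $\pi(g)$ for its integral and $\bar g$ for its average over $i$. On $H^1(\pi)=H^1(\mu)^N$ define
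$$\mathcal E(g,\varphi)=\pi(\nabla g\cdot\nabla\varphi)+h^{-1}\pi\big(g(\varphi-\bar\varphi)\big),\qquad\mathcal A(g,\varphi)=\mathcal E(g,\varphi)+\pi(g\,\xi\cdot\nabla\varphi).$$
The density $f$ of the stationary law with respect to $\pi$ solves $\mathcal A(f,\cdot)=0$. The first lemma gives an approximate solution whose $\theta$-marginal is exactly $\mu$.

**Lemma 3.1.** *There are $m\in H^1(\pi)$ and a vector field $J$ such that $\bar m=1$, $\frac12\le m\le2$, and*
$$\mathcal A(m,\varphi)=\pi(J\cdot\nabla\varphi)\ \text{ for all }\varphi\in H^1(\pi),\qquad\|J\|\le C\varepsilon\big(\|\nabla\bar\Phi\|+\sqrt\Lambda\big).$$

We slice the state space by the value of $F=f/m$. For $k\in\mathbb Z$ let
$$A_k=\{k\delta\le\log F<(k+1)\delta\},\qquad\sigma_k=\pi(A_k),\qquad s_k=\max_j2^{-|k-j|}\sigma_j.$$
With $\ell_k=e^{(k+1)\delta}-e^{k\delta}$, let $\chi_k=\min\{1,(F-e^{k\delta})_+/\ell_k\}$. This cutoff rises from $0$ to $1$ across $A_k$.

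**Lemma 3.2.** *If $C_1$ is large enough, every finite sum $u=\sum a_k\chi_k$ satisfies $\mathcal E(u,u)\le\frac E8\sum a_k^2s_k$.*

**Lemma 3.3.** *For all $k,l$, we have $\sigma_k\sigma_l\le4e^{2\mathcal S(E)}2^{-|k-l|}$.*

### Proof sketch of Theorem 2.1

By Lemma 3.2, functions of $F$ have small energy. If $\log F$ were spread over a long interval, they would force many small eigenvalues, or a few very small ones. The matrix-tree theorem measures both possibilities at once and gives Lemma 3.3. So $\log F$ is concentrated on an interval of length $O(\delta(1+\mathcal S(E)))$.

### Proof sketch of Theorem 2.2

We apply Theorem 2.1 to $\beta\bar\Phi$. This needs a count of the small eigenvalues and a reduction to bounded noise. Constants are as in Theorem 2.2.

**Lemma 3.4.** *For the potential $\beta\bar\Phi$ and $E=\beta Ld/(2e^2)$, we have $\mathcal S(E)\le C\omega_d(\beta)$. If $\bar\Phi$ is Morse, then $\mathcal S(E)=O(\beta)$.*

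**Lemma 3.5.** *Let $\Pi$ be the projection onto the ball $\{\|x\|\le R_1\}$. Replace $\nabla\Phi_i$ in (2.1) by $\nabla\bar\Phi+(\nabla\Phi_i-\nabla\bar\Phi)\circ\Pi$, and let $\tilde\nu$ be the resulting stationary $\theta$-marginal. For some $R_1\le C$, we have $\|\tilde\nu-\mu^\eta_\beta\|_{\rm TV}\le2e^{-\beta}$, and both measures have fourth moments at most $C$.*

## 4 MISSING THE GLOBAL MINIMISER

For case (b) of Theorem 2.3 we take two batches $\Phi_\pm=\bar\Phi\pm x_1$. The Lebesgue densities $p_\pm$ of the stationary law solve
$$\operatorname{div}\big(\beta^{-1}\nabla p_\pm+p_\pm\nabla\Phi_\pm\big)=\pm\frac{p_+-p_-}{2h}.\tag{4.1}$$
Subsampling makes the direction $\mathbf e_1$ hotter than the others by a factor of about $1+h\beta$. Where the potential separates locally, this can be described exactly.

**Lemma 4.1.** *Let $a$ be smooth on a simply connected open set, with $\partial_1\partial_la=0$ for $l\ne1$. Put $\tau=-h\beta\,\partial_1a$ and $q=1+\beta^{-1}\partial_1\tau-\tau^2$, and suppose $q>0$. Let $P$ and $Q$ be primitives of the closed forms $\partial_1a\,dx_1$ and $(q^{-1}-1)\partial_1a\,dx_1$. If*
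$$\rho=q^{-1}e^{-\beta(a+Q)},\qquad\bar\Phi=-\beta^{-1}\log\rho+h\beta P,\tag{4.2}$$
*then $\rho_\pm=(1\pm\tau)\rho$ solves (4.1), and $\beta^{-1}\nabla\rho_\pm+\rho_\pm\nabla\Phi_\pm=\pm q\rho\,\mathbf e_1$.*

Along a path on which $a$ rises in direction $\mathbf e_1$ and falls in other directions, $P$ grows while $a$ stays bounded. So $\bar\Phi$ can increase without any decay of the density. To gain a fixed height we need a very long path, on which $\nabla\bar\Phi$ is very small.

Fix $d\ge3$ and $d-1<D<d$. By Assouad (1983, Section 4), there is a map $\gamma:[0,1]\to\mathbb R^d$ with
$$C^{-1}|s-t|\le\|\gamma(s)-\gamma(t)\|^D\le C|s-t|.\tag{4.3}$$
Let $\Gamma$ be its image. A lattice path is called *induced* if its vertices are distinct and only consecutive ones are neighbours.

**Lemma 4.2.** *(i) There is a $C^2$ function $V:\mathbb R^d\to[0,1]$ with bounded first and second derivatives, equal to $0$ near $\gamma(0)$ and to $1$ near $\gamma(1)$, such that $\|\nabla V\|\le C\operatorname{dist}(\cdot,\Gamma)^{D-1}$.*

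*(ii) For small $r$ there is an induced path $z_0,\dots,z_n$ in $r\mathbb Z^d$, with $n\le Cr^{-D}$ and $(d+1)r\le\operatorname{dist}(z_k,\Gamma)\le Cr$. Its ends are within $Cr$ of $\gamma(0)$ and $\gamma(1)$. At most $C$ consecutive vertices share the value of any one coordinate.*

The next lemma builds the pump along this path.

**Lemma 4.3.** *Fix $M>0$. Let $\beta\to\infty$ and $r=\beta^{-1/2}\log\beta$, and suppose that $h\beta\le1$ and $h\beta/r^{D-2}\to\infty$. For large $\beta$ there are*

- *a $C^2$ function $\Psi_\beta$ supported in $\Sigma_r=\{r\le\operatorname{dist}(\cdot,\Gamma)\le Cr\}$, with $\|\nabla^k\Psi_\beta\|\le Cr^{2-k}$ for $k=0,1,2$, and*
- *cubes $K_{\rm in},K_{\rm out}$ within $Cr$ of $\gamma(0),\gamma(1)$,*

*such that the following holds. If $\Phi_\pm$ satisfy Assumptions 2.1 and 2.2 and $\bar\Phi=MV+\Psi_\beta$ on $\Sigma_r$, then*
$$\mu^\eta_\beta(K_{\rm out})\ge e^{-o(\beta)}\inf_{K_{\rm in}}p_+.$$

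Finally, we need a trap at the top of the pump.

**Lemma 4.4.** *Fix potentials satisfying Assumptions 2.1 and 2.2, a point $y$, and $S,b>0$. Suppose that $\nabla\Phi_i(x)\cdot(x-y)\ge S\|x-y\|$ for all $i$ whenever $b/2\le\|x-y\|\le2b$. Then the following holds for large $\beta$. If $O$ is disjoint from the ball $B(y,2b)$, and from every state in $O\times I$ the process hits $\bar B(y,b)$ by time $1$ with probability at least $p$, then*
$$\mu_\beta^\eta(O)\le2p^{-1}e^{-\beta Sb/2}.$$

### Proof sketch of Theorem 2.3

In case (b), we put a shallow well near $\gamma(0)$ and a deep one near $\gamma(1)$. We then add a multiple of $V$, large enough that the shallow well contains the global minimiser. Pumps for a sparse sequence of temperatures fit into disjoint shells around $\Gamma$. Each cancels the height difference at its own temperature, so the process is carried away from the global minimiser into the deep well. In case (a), one long run of a single batch does the work of the pump.

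## 5 CONCLUSIONS AND OPEN PROBLEMS

Slow mixing amplifies the subsampling error of SGLDiff only logarithmically, but errors accumulate across modes. Together these facts give the critical learning rate $\beta^{-\max\{1,d/2\}}$. They concern the stationary law, and the time needed to reach it can still be exponential in $\beta$.

**Discretisation.** We have not treated the Euler–Maruyama scheme. Lemma 3.3 uses only the conclusion of Lemma 3.2, so the main missing step is a discrete form of the two preceding lemmas.

**The boundary cases.** We do not know whether the logarithm in $\omega_2$ is needed, or what happens at $\eta=\beta^{-d/2}$ for $d\ge3$. Our counterexample is only $C^{1,1}$, and more smoothness should lower the exponent.

**Epochs.** Sampling without replacement, with equal time per batch, cancels the leading temperature shift used in Lemma 4.1. Its critical exponent is unknown.

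## References

Assouad, P. (1983). Plongements lipschitziens dans $\mathbb R^n$. *Bull. Soc. Math. France* 111.

Azizian, W., Iutzeler, F., Malick, J., and Mertikopoulos, P. (2024). What is the long-run distribution of stochastic gradient descent? A large deviations analysis. *ICML*.

Benaïm, M. (1999). Dynamics of stochastic approximation algorithms. *Séminaire de Probabilités XXXIII*.

Büttiker, M. (1987). Transport as a consequence of state-dependent diffusion. *Z. Phys. B* 68.

Eberle, A. (2016). Reflection couplings and contraction rates for diffusions. *Probab. Theory Related Fields* 166.

Filliger, R. and Reimann, P. (2007). Brownian gyrator: a minimal heat engine on the nanoscale. *Phys. Rev. Lett.* 99.

Gelfand, S. B. and Mitter, S. K. (1991). Recursive stochastic algorithms for global optimization in $\mathbb R^d$. *SIAM J. Control Optim.* 29.

Hurewicz, W. and Wallman, H. (1941). *Dimension Theory*. Princeton University Press.

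Jin, K., Liu, C., and Latz, J. (2024). Subsampling error in stochastic gradient Langevin diffusions. *AISTATS*. arXiv:2305.13882.

Koehler, F., Lee, H., and Vuong, T.-D. (2025). Efficiently learning and sampling multimodal distributions with data-based initialization. *COLT*.

Kushner, H. J. (1987). Asymptotic global behavior for stochastic approximation and diffusions with slowly decreasing noise effects. *SIAM J. Appl. Math.* 47.

Kwok, T. C., Lau, L. C., Lee, Y. T., Oveis Gharan, S., and Trevisan, L. (2013). Improved Cheeger's inequality. *STOC*.

Li, L. and Wang, Y. (2022). A sharp uniform-in-time error estimate for stochastic gradient Langevin dynamics. arXiv:2207.09304.

Majka, M. B., Mijatović, A., and Szpruch, Ł. (2020). Nonasymptotic bounds for sampling algorithms without log-concavity. *Ann. Appl. Probab.* 30.

Moser, J. (1961). On Harnack's theorem for elliptic differential equations. *Comm. Pure Appl. Math.* 14.

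Naldi, E., Rando, M., Rosasco, L., and Villa, S. (2026). Langevin for nonconvex optimization: exact, inexact and zeroth-order. arXiv:2607.22353.

Norton, A. (1989). Functions not constant on fractal quasi-arcs of critical points. *Proc. Amer. Math. Soc.* 106.

O'Cinneide, C. A. (1993). Entrywise perturbation theory and error analysis for Markov chains. *Numer. Math.* 65.

Paulin, D. and Whalley, P. A. (2026). Theoretical guarantees for stochastic gradient Langevin dynamics. arXiv:2610.01651.

Raginsky, M., Rakhlin, A., and Telgarsky, M. (2017). Non-convex learning via stochastic gradient Langevin dynamics: a nonasymptotic analysis. *COLT*.

Welling, M. and Teh, Y. W. (2011). Bayesian learning via stochastic gradient Langevin dynamics. *ICML*.

Whitney, H. (1935). A function not constant on a connected set of critical points. *Duke Math. J.* 1.

Ye, X., Wang, Y., Lin, G., and Kong, C. X. (2026). Nonconvex stochastic gradient sampling at second order accuracy via noise correction. arXiv:2612.02923.

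Zou, D., Xu, P., and Gu, Q. (2021). Faster convergence of stochastic gradient Langevin dynamics for non-log-concave sampling. *UAI*.

# Supplementary Materials

## A Proof of Theorem 2.1

Constants in this appendix are absolute. We replace $B$ by $\sqrt{B^2+\Lambda}$, so that $B^2\ge\Lambda$ and $\varepsilon=hB^2$. Taking $C_1\ge1$, we have $h\Lambda\le\varepsilon\le\delta\le1/8$. Put $w=\|\nabla\bar\Phi\|+\sqrt\Lambda$.

Integration by parts gives $\int\|\nabla\bar\Phi\|^2\varphi^2d\mu=\int(\varphi^2\Delta\bar\Phi+2\varphi\nabla\varphi\cdot\nabla\bar\Phi)\,d\mu$. Since $\Delta\bar\Phi\le\Lambda$, Young's inequality yields
$$\int\|\nabla\bar\Phi\|^2\varphi^2\,d\mu\le4\int\|\nabla\varphi\|^2d\mu+2\Lambda\int\varphi^2d\mu,\qquad\varphi\in H^1(\mu).\tag{A.1}$$
As $\|\nabla\bar\Phi\|\to\infty$ at infinity, $H^1(\mu)$ embeds compactly in $L^2(\mu)$. So the spectrum is discrete, and $\mathcal A$ is a compact perturbation of a coercive form.

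Since $\mathcal A(\cdot,1)=0$, the Fredholm alternative gives a non-zero $g\in H^1(\pi)$ with $\mathcal A(g,\cdot)=0$. The finite signed measure $g\pi$ is then invariant, because smooth compactly supported functions are a core for the generator. By uniqueness, $g$ is a multiple of $f$. Thus $f\in H^1(\pi)$ and $\mathcal A(f,\cdot)=0$.

### A.1 Proof of Lemma 3.1

Let $\kappa=\min\{1,(16hBw)^{-1}\}$. Then $1-\kappa\le16hBw$ and $\|\nabla\kappa\|\le\kappa L/w\le\kappa\sqrt\Lambda$. The functions $a_i=\operatorname{div}(\kappa\xi_i)-\kappa\xi_i\cdot\nabla\bar\Phi$ satisfy $\bar a=0$ and
$$|a_i|\le\kappa\big(2\Lambda+B\sqrt\Lambda+B\|\nabla\bar\Phi\|\big)\le3\kappa Bw.$$
Define
$$c_i=(h^{-1}-\Delta+\nabla\bar\Phi\cdot\nabla)^{-1}a_i,\qquad\text{that is,}\quad c_i(x)=h\,\mathbb E_x\,a_i(\zeta_T).$$
Here $\zeta$ is the Langevin diffusion of $\bar\Phi$, and $T$ is an independent exponential time of mean $h$. Then $c\in H^1(\pi)$, $\bar c=0$ and $|c|\le3/16$.

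Grönwall's inequality gives $\mathbb E_x\|\zeta_t-x\|\le(t\|\nabla\bar\Phi(x)\|+\sqrt{2dt})e^{Lt}$. Since $w$ is $L$-Lipschitz and $hL\le1/8$, we get $\mathbb E_xw(\zeta_T)\le Cw(x)$. Hence $|c|\le ChBw$.

By construction, $\mathcal E(c,\varphi)=\pi(a\varphi)=-\pi(\kappa\xi\cdot\nabla\varphi)$. The lemma follows with $m=1+c$ and $J=(c+1-\kappa)\xi$. $\square$

### A.2 Proof of Lemma 3.2

Write $\chi_k=\phi(F)$ and $\psi(t)=\int_0^ts\phi'(s)\,ds$. Both $\phi(F)$ and $\psi(F)$ lie in $H^1(\pi)$, because $\phi'$ has bounded support. Let $\operatorname{avg}$ denote the average over $(i,j)\in I^2$. Expanding $f=mF$, we find
$$\mathcal A(f,\phi(F))-\mathcal A(m,\psi(F))=\pi\big(m\phi'(F)\|\nabla F\|^2\big)+\frac1h\int\operatorname{avg}(m_ib_{ij})\,d\mu,$$
where $b_{ij}=\int_{F_j}^{F_i}(F_i-s)\phi'(s)\,ds\ge0$.

Now $b_{ij}+b_{ji}=(F_i-F_j)(\phi(F_i)-\phi(F_j))$ and $m\ge\frac12$. So the right side is at least $\ell_ke_k/2$, where
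$$e_k:=\pi(\|\nabla\chi_k\|^2)+\frac1{2h\ell_k}\int\operatorname{avg}\big(|F_i-F_j|\,|\chi_{k,i}-\chi_{k,j}|\big)\,d\mu<\infty.$$
The left side equals $-\pi(FJ\cdot\nabla\chi_k)$, and $F/\ell_k\le2/\delta$ on $A_k$. The Cauchy–Schwarz inequality gives
$$e_k\le16\delta^{-2}\pi(\|J\|^21_{A_k})\le C(\varepsilon/\delta)^2\,\pi(w^21_{A_k}).\tag{A.2}$$
In particular, the sequence $(e_k)$ is bounded.

The function $\chi_{k-1}-\chi_{k+1}$ takes values in $[0,1]$, equals $1$ on $A_k$, and vanishes outside $A_{k-1}\cup A_k\cup A_{k+1}$. Inserting it in (A.1) and using (A.2), we obtain
$$e_k\le\gamma_0\big[e_{k-1}+e_{k+1}+\Lambda(\sigma_{k-1}+\sigma_k+\sigma_{k+1})\big],\qquad\gamma_0=C(\varepsilon/\delta)^2.$$
Choose $C_1$ so that $\gamma_0\le E/(80\Lambda)$. The finite numbers $\hat e_k=\sup_j2^{-|k-j|}e_j$ satisfy $\hat e_k\le\gamma_0(4\hat e_k+5\Lambda s_k)$. Therefore $e_k\le10\gamma_0\Lambda s_k\le Es_k/8$.

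It remains to show that $\mathcal E(u,u)\le\sum a_k^2e_k$. The gradients $\nabla\chi_k$ live on disjoint sets, which handles the diffusion part. For the jump part, note that $\sum_k\ell_k|\chi_{k,i}-\chi_{k,j}|=|F_i-F_j|$. By Cauchy–Schwarz,
$$(u_i-u_j)^2\le|F_i-F_j|\sum_ka_k^2\,|\chi_{k,i}-\chi_{k,j}|/\ell_k.$$
Averaging and integrating completes the proof. $\square$

### A.3 Proof of Lemma 3.3

Call $p$ a *peak* if $\sigma_p=s_p$. Since $s_j\le2^{|k-j|}s_k$, the maximum defining $s_k$ is attained at a peak $p$. Then $\sigma_k\le2^{-|k-p|}\sigma_p$, so it suffices to treat two peaks $k\le l$.

Set $p_0=k$, and let $p_j$ be the first peak that is at least $p_{j-1}+2$. Stop at $p_n\in\{l-1,l\}$. For consecutive terms $p<p'$, the only possible peak strictly between them is $p+1$, and $\sigma_{p+1}\le2\sigma_p$. Hence, for $p<t<p'$,
$$s_t\le4\max\{2^{-(t-p)}\sigma_p,\ 2^{-(p'-t)}\sigma_{p'}\}.$$
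Because $p$ and $p'$ are peaks, the two expressions agree at a real point of $[p,p']$. Some integer strictly between $p$ and $p'$ is within distance $1$ of that point. So there are integers $p_{j-1}<t_j<p_j$ with
$$\tfrac E8s_{t_j}\le b_j:=E\sqrt{\sigma_{p_{j-1}}\sigma_{p_j}}\;2^{-(p_j-p_{j-1})/2}.$$

For $(u_0,\dots,u_n)\in\mathbb R^{n+1}$, the function $u=u_0+\sum_j(u_j-u_{j-1})\chi_{t_j}$ equals $u_j$ on $A_{p_j}$. By Lemma 3.2,
$$\mathcal E(u,u)\le\sum_{j=1}^nb_j(u_j-u_{j-1})^2,\qquad\pi(u^2)\ge\sum_{j=0}^n\sigma_{p_j}u_j^2.$$
Let $0=\tilde\lambda_0<\tilde\lambda_1\le\dots\le\tilde\lambda_n$ be the eigenvalues of the path graph with conductances $b_j$ and masses $\sigma_{p_j}$. The spectrum of $\mathcal E$ on $L^2(\pi)$ consists of the $\lambda_j$ and of numbers at least $1/h\ge E$. The min-max principle therefore gives $\tilde\lambda_j\ge\min\{\lambda_j,E\}$. By the matrix-tree theorem,
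$$E^ne^{-\mathcal S(E)}\le\prod_{j=1}^n\tilde\lambda_j=\frac{\big(\prod_jb_j\big)\sum_j\sigma_{p_j}}{\prod_j\sigma_{p_j}}\le\frac{E^n\,2^{-(p_n-p_0)/2}}{\sqrt{\sigma_{p_0}\sigma_{p_n}}}.$$
Thus $\sigma_k\sigma_{p_n}\le e^{2\mathcal S(E)}2^{-(p_n-k)}$. If $p_n=l-1$, then $\sigma_l\le2\sigma_{p_n}$, and we lose a factor of at most $4$. $\square$

### A.4 Conclusion of the proof

Let $k_*$ maximise $\sigma_k$. Put $Z=\log F-k_*\delta$ and $\Theta=\delta(1+\mathcal S(E))$. Lemma 3.3 gives
$$\sigma_k\le\sqrt{\sigma_k\sigma_{k_*}}\le2e^{\mathcal S(E)}2^{-|k-k_*|/2}.$$
Since $\frac12\log2>\frac14$, we get $\pi(e^{|Z|/(4\delta)})\le Ce^{\mathcal S(E)}$. As $8\delta\le1$, Jensen's inequality yields $\pi(e^{2|Z|})\le e^{C\Theta}$ and $\pi(|Z|)\le C\Theta$.

Next, $m\pi$ is a probability measure, so $1=\pi(mF)\ge\exp(k_*\delta+\pi(mZ))$. Hence $k_*\delta\le C\Theta$ and $F\le e^{C\Theta+|Z|}$. Since $d\nu/d\mu=\bar f$ and $f\le2F$, the $L^2$ bound follows.

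Finally, $\bar m=1$ gives
$$\|\nu-\mu\|_{\rm TV}\le\pi\big((f-m)_+\big)\le2\pi\big((F-1)_+\big)\le2(e^{C\Theta}-1).$$
This proves the first bound for $\Theta\le1$, and it is trivial otherwise. $\square$

## B Proof of Theorem 2.2

### B.1 Proof of Lemma 3.4

Here $\Lambda=\beta Ld$, and integrals are taken against $\mu_\beta$. Let $\mathcal Z=\{\|\beta\nabla\bar\Phi\|^2\le4\Lambda\}$. Inequality (A.1) for $\beta\bar\Phi$ gives
$$\int_{\mathcal Z^c}\varphi^2\le\int_{\mathcal Z}\varphi^2+\frac2\Lambda\int\|\nabla\varphi\|^2.$$

On a cube of side $\ell$, the function $\beta\bar\Phi$ differs from an affine function by a term of oscillation at most $\Lambda\ell^2$. A log-affine measure on the cube is a product of one-dimensional measures with spectral gaps at least $\ell^{-2}$. So $\mu_\beta$ restricted to the cube has Poincaré constant at most $\ell^2e^{\Lambda\ell^2}$.

Suppose that $n$ non-overlapping cubes of side $\ell$ cover $\mathcal Z$, and that $\varphi$ has mean zero on each. Then
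$$\int\varphi^2\le\frac2\Lambda\big(1+\Lambda\ell^2e^{\Lambda\ell^2}\big)\int\|\nabla\varphi\|^2\le\frac2\Lambda e^{2\Lambda\ell^2}\int\|\nabla\varphi\|^2.$$
By the min-max principle,
$$\log_+(E/\lambda_j)\le2(\Lambda\ell^2-1)_+\qquad(j\ge n).\tag{B.1}$$

By Assumption 2.2, $\mathcal Z$ lies in a cube of side $C$. Divide it into $\lfloor j^{1/d}\rfloor^d$ equal cubes. Then (B.1) gives
$$\mathcal S(E)\le2\sum_{j\ge1}(C\beta j^{-2/d}-1)_+\le C\omega_d(\beta).$$
If $\bar\Phi$ is Morse, then $O(1)$ cubes of side $\Lambda^{-1/2}$ cover $\mathcal Z$. So only $O(1)$ terms of $\mathcal S(E)$ are non-zero, and each is $O(\beta)$. $\square$

### B.2 Proof of Lemma 3.5

Constants in this proof do not depend on $R_1$. With $C_2=(K+L)R$, the assumptions give
$$(\nabla\Phi_i(x)-\nabla\Phi_i(y))\cdot(x-y)\ge K\|x-y\|^2-C_2\|x-y\|\tag{B.2}$$
for all $x,y$, and the same holds for $\bar\Phi$.

The modified field is $\nabla\bar\Phi(x)-\nabla\bar\Phi(\Pi x)+\nabla\Phi_i(\Pi x)$. Since $\Pi x$ lies on the segment $[0,x]$, both the original and the modified field have inner product at least $K\|x\|^2-C\|x\|$ with $x$. So either generator maps $\mathcal V=e^{K\beta\|x\|^2/4}$ to a function bounded above by $e^{C\beta}-\mathcal V$.

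It follows that both stationary laws integrate $\mathcal V$ to at most $e^{C\beta}$. The moment bounds follow by Jensen's inequality. By optional stopping, the stationary modified process leaves the ball of radius $R_1$ by time $T$ with probability at most $e^{C\beta}(1+T)e^{-K\beta R_1^2/4}$.

Now run two copies of (2.1), started from the two stationary laws. Both laws have uniform index, so the copies can share the index path. Couple their Brownian motions by reflection, as in Eberle (2016) and Jin et al. (2024). By (B.2), their distance satisfies
$$dr_t\le(C_2-Kr_t)\,dt+\sqrt{8/\beta}\,dB_t$$
until they meet, where $B_t$ is a scalar Brownian motion.

Let $g(0)=0$ and $g'(r)=\exp\{\beta(C_2+1)(R_2-r)_+\}$, with $R_2=(C_2+1)/K$. Then $g(r_t)$ has drift at most $-1$. So the mean meeting time is at most $\mathbb Eg(r_0)\le e^{C\beta}$.

The original and modified dynamics agree inside the ball. Therefore
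$$\|\tilde\nu-\mu_\beta^\eta\|_{\rm TV}\le e^{C\beta}/T+e^{C\beta}(1+T)e^{-K\beta R_1^2/4}.$$
Take $T=e^{(C+1)\beta}$, and then take $R_1$ to be a large constant. $\square$

### B.3 Conclusion of the proof

After rescaling time by $\beta$, the modified process has the form (2.2), with potential $\beta\bar\Phi$, Lipschitz constant $\beta L$, noise bound $C\beta$ and redrawing time $h/\beta$. For the $E$ of Lemma 3.4, we have $\delta\le Ch\beta$. Theorem 2.1 and Lemmas 3.4 and 3.5 give the total variation bound.

For the excess risk, normalise $\min\bar\Phi=0$. If $\delta>1/8$, then $h\beta\ge1/C$ and the claim follows from the moment bound. Otherwise, Jensen's inequality and Cauchy–Schwarz give
$$\frac\beta4\int\bar\Phi\,d\tilde\nu\le\log\Big\|\frac{d\tilde\nu}{d\mu_\beta}\Big\|_{L^2(\mu_\beta)}+\frac12\log\frac{\int e^{-\beta\bar\Phi/2}\,dx}{\int e^{-\beta\bar\Phi}\,dx}.$$
The first term is at most $\log2+Ch\beta\,\omega_d(\beta)$. In the second, the numerator is at most $C$, and the denominator is at least $(\beta L)^{-d/2}$ by Assumption 2.1.

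By Lemma 3.5 and Cauchy–Schwarz, replacing $\tilde\nu$ by $\mu^\eta_\beta$ changes the integral of $\bar\Phi$ by at most $Ce^{-\beta/2}$. The Morse case is the same, with $\mathcal S(E)=O(\beta)$. $\square$

## C Proof of Theorem 2.3

### C.1 Proof of Lemma 4.1

By (4.2), $\beta^{-1}\nabla\rho+\rho\nabla\bar\Phi=-\tau\rho\,\mathbf e_1$. Also $\nabla\tau=\partial_1\tau\,\mathbf e_1$. Hence
$$\beta^{-1}\nabla\rho_\pm+\rho_\pm\nabla\Phi_\pm=\big[(1\pm\tau)(-\tau\pm1)\pm\beta^{-1}\partial_1\tau\big]\rho\,\mathbf e_1=\pm q\rho\,\mathbf e_1.$$
Since $\partial_1(a+Q)=q^{-1}\partial_1a$, we get $\partial_1(q\rho)=-\beta\rho\,\partial_1a=(\rho_+-\rho_-)/(2h)$. $\square$

### C.2 Proof of Lemma 4.2

(i) Take a Whitney decomposition of $\mathbb R^d\setminus\Gamma$ into cubes $Y$, with its partition of unity $\phi_Y$. Let $\gamma(t_Y)$ be a point of $\Gamma$ nearest to $Y$. Set $V_0=\sum t_Y\phi_Y$ off $\Gamma$, and $V_0(\gamma(t))=t$.

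By (4.3), neighbouring cubes satisfy $|t_Y-t_{Y'}|\le C\min\{1,\operatorname{diam}(Y)^D\}$. With $\varrho=\operatorname{dist}(\cdot,\Gamma)$, this gives $\|\nabla^kV_0\|\le C\min\{1,\varrho^D\}\varrho^{-k}$ for $k=1,2$. Similarly, $|V_0(x)-t|\le C\|x-\gamma(t)\|^D$. As $D>2$, the function $V_0$ is $C^2$ with bounded derivatives. Compose it with a smooth step that is $0$ below $1/3$ and $1$ above $2/3$.

(ii) We claim that there are $c_1,c_2>0$ such that, for all $x\in\Gamma$ and $0<\ell\le1$:

1. $B(x,\ell)$ contains a point at distance at least $c_1\ell$ from $\Gamma$.
2. Any two points of $B(x,2\ell)$ at distance at least $c_1\ell$ from $\Gamma$ are joined in $B(x,3\ell)$ by a curve at distance at least $c_2\ell$ from $\Gamma$.

The rescaled curves $t\mapsto(\gamma(t_0+\ell^Dt)-\gamma(t_0))/\ell$ all satisfy (4.3). By the Arzelà–Ascoli theorem, any sequence of them has a subsequence converging locally to a proper embedding of an interval. Its image is closed and has topological dimension $1\le d-2$. Such a set is nowhere dense and does not disconnect an open ball (Hurewicz and Wallman, 1941, Chapter IV). A sequence of counterexamples to the first claim with $c_1\to0$, or to the second with $c_2\to0$, would contradict this.

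Now follow $\Gamma$ in steps of length at most $\ell=4dr/c_2$. The two claims give a curve from $B(\gamma(0),\ell)$ to $B(\gamma(1),\ell)$ whose distance from $\Gamma$ lies in $[4dr,3\ell]$. The points of $r\mathbb Z^d$ whose closed lattice cells meet this curve form a connected subgraph. A shortest path in it between the two ends is induced. Since $Cr^{-D}$ balls of radius $r$ cover $\Gamma$, we have $n\le Cr^{-D}$.

By (4.3), the parameters of the points of $\Gamma$ nearest to two consecutive vertices differ by at most $Cr^D$. So $k$ consecutive vertices have diameter at most $Ck^{1/D}r$. If they share a coordinate, then $k\le Ck^{(d-1)/D}$. This bounds $k$, because $D>d-1$. $\square$

### C.3 Proof of Lemma 4.3

Write $\varepsilon=h\beta\le1$ and $\vartheta=r^{D-2}/\varepsilon\to0$. Note that $\beta r^2=\log^2\beta$, so $h\le\varepsilon r^2$. Constants may depend on $d$, $\gamma$, $V$ and $M$. Take the path of Lemma 4.2.

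**Step 1: heights.** Let $\iota_k=1$ if the edge $z_{k-1}z_k$ is parallel to $\mathbf e_1$, and $\iota_k=0$ otherwise. Call $k\in\{1,\dots,n-1\}$ a *corner* if $\iota_k\ne\iota_{k+1}$. A stretch without corners has a constant coordinate, so its length is bounded.

For a corner $k$, let $k'$ be the preceding corner, or $0$ if there is none. Set
$$H(z_k)=(\iota_k-\iota_{k+1})\,\frac{M\big(V(z_k)-V(z_{k'})\big)}{\varepsilon r^2}.$$
Set $H=0$ at the other vertices of the path, and $H=1$ at all remaining points of $r\mathbb Z^d$. By Lemma 4.2(i), $|H|\le C\vartheta$ on the path.

**Step 2: the channel.** Fix two smooth even functions $s,\phi$ with values in $[0,1]$:

- $s$ is $1$-periodic, with $s=0$ on $[-\frac1{16},\frac1{16}]$ and $s=1$ on $[\frac18,\frac78]$;
- $\phi=1$ on $[-\frac14,\frac14]$, $\phi=0$ outside $(-\frac34,\frac34)$, and $\sum_{k\in\mathbb Z}\phi(\cdot-k)=1$.

Define
$$U(x)=\sum_{l=1}^ds(x_l/r)+\sum_{z\in r\mathbb Z^d}H(z)\prod_{l=1}^d\phi\big((x-z)_l/r\big).$$
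The *cross* at a lattice point $z$ is the set where $|(x-z)_l|<3r/4$ for all $l$, and $|(x-z)_l|<r/4$ for all but at most one $l$. Let $\mathcal N\subset\Sigma_r$ be the union of the crosses at $z_0,\dots,z_n$.

Two distinct crosses meet only if their centres are neighbours, and then they meet in a box. Since the path is induced, $\mathcal N$ is simply connected. On each arm of a cross, the second sum in $U$ depends on one coordinate only. Hence $\partial_1\partial_lU=0$ on $\mathcal N$ for $l\ne1$.

At a point of $\partial\mathcal N$, either two coordinates are at distance at least $r/4$ from $r\mathbb Z$, or the point is at the tip of an arm directed at a vertex with $H=1$. Therefore
$$U\ge2-C\vartheta\ \text{ on }\partial\mathcal N,\qquad U\le1+C\vartheta\ \text{ on }\mathcal T,\tag{C.1}$$
where $\mathcal T$ is the set of points within sup-distance $r/16$ of the polygon $z_0z_1\cdots z_n$.

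**Step 3: the potential.** Apply Lemma 4.1 on $\mathcal N$ with $a=r^2U$ and $P(z_0)=Q(z_0)=0$. We have $|\tau|\le Cr$ and $\|\nabla^k(q-1)\|\le C\varepsilon r^{2-k}$ for $k\le2$.

Summation by parts gives
$$P(z_k)=r^2\sum_{j=1}^k\iota_j\big(H(z_j)-H(z_{j-1})\big)=r^2\iota_kH(z_k)+r^2\sum_{j=1}^{k-1}(\iota_j-\iota_{j+1})H(z_j).$$
By Step 1, the last sum telescopes. Since $V(z_0)=0$ and $P$ varies by $O(r^2)$ on a cross, we obtain
$$|\varepsilon P-MV|\le Cr^2\quad\text{on }\mathcal N.\tag{C.2}$$

Next we bound $Q$. Along a path edge parallel to $\mathbf e_1$, the function $a$ varies on three disjoint intervals: where $s$ rises, where $\phi$ varies, and where $s$ falls. The first and third contributions to $Q$ cancel by symmetry. On the second interval, $|q-1|\le C\varepsilon r^2\vartheta$ and $\int|\partial_1a|\le Cr^2\vartheta$. Other edges contribute nothing, and $Q$ varies by $O(\varepsilon r^4)$ on a cross. Thus
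$$|Q|\le Cr^{-D}\varepsilon r^4\vartheta^2+C\varepsilon r^4=o(r^2),\qquad\rho=\exp\{-(U+o(1))\log^2\beta\}.\tag{C.3}$$

By (C.2) and (C.3), the function $G=a+Q+\beta^{-1}\log q+\varepsilon P-MV$ satisfies $\|\nabla^kG\|\le Cr^{2-k}$ on $\mathcal N$ for $k\le2$. Let $\chi$ be a smooth cutoff equal to $1$ below $1.6$ and to $0$ above $1.8$. Set $\Psi_\beta=\chi(U)G$ on $\mathcal N$, and $\Psi_\beta=0$ elsewhere.

By (C.1), $\Psi_\beta$ is $C^2$ and has the stated bounds. If $\bar\Phi=MV+\Psi_\beta$ on $\Sigma_r$, then (4.2) holds on $\Omega=\mathcal N\cap\{U<1.6\}$.

**Step 4: comparison with the stationary law.** The densities $p_\pm$ are positive, and they are $C^1$ by elliptic regularity. On $\Omega$ put $v_\pm=\log(p_\pm/\rho_\pm)$ and $u=v_+-v_-$. By Lemma 4.1,
$$\beta^{-1}\nabla p_\pm+p_\pm\nabla\Phi_\pm=e^{v_\pm}\big(\beta^{-1}\rho_\pm\nabla v_\pm\pm q\rho\,\mathbf e_1\big).$$
For $\varphi\in C_c^\infty(\Omega)$, test (4.1) with $\varphi^2e^{-v_\pm}$ and add the two equations. Integrate the term $\int\varphi^2q\rho\,\partial_1u$ by parts, using $\partial_1(q\rho)=(\rho_+-\rho_-)/(2h)$. This gives
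$$\begin{aligned}&\frac1\beta\sum_\pm\int\varphi^2\rho_\pm\|\nabla v_\pm\|^2+\frac1{2h}\sum_\pm\int\varphi^2\rho_\pm\big(e^{\pm u}-1\mp u\big)\\&\qquad=\frac1\beta\sum_\pm\int\rho_\pm\nabla(\varphi^2)\cdot\nabla v_\pm+\int u\,q\rho\,\partial_1(\varphi^2).\end{aligned}$$
Since $\rho_\pm\ge\rho/2$, the second term on the left is at least $\frac1{4h}\int\varphi^2\rho u^2$. Young's inequality and $h\beta\le1$ now yield
$$\int\varphi^2\rho\,\|\nabla v_+\|^2\le C\int\rho\,\|\nabla\varphi\|^2.$$

Choose $\varphi$ on $\mathcal N$ to be a fixed smooth function of $U$, equal to $1$ for $U\le1.4$ and to $0$ for $U\ge1.5$. By (C.1) and (C.3), for large $\beta$,
$$\int_{\mathcal T}\|\nabla v_+\|^2\le Cr^{-2}e^{-0.3\log^2\beta}.$$

Let $K_k=z_k+[-r/16,r/16]^d$, $K_{\rm in}=K_0$ and $K_{\rm out}=K_n$. Sliding the cube along the path shows that the means of $v_+$ over $K_{\rm in}$ and $K_{\rm out}$ differ by at most $Cr^{1-d}\int_{\mathcal T}\|\nabla v_+\|=o(1)$. On both cubes $|\log\rho_+|=o(\beta)$. So the mean of $\log p_+$ over $K_{\rm out}$ is at least $\log\inf_{K_{\rm in}}p_+-o(\beta)$. Since $K_{\rm out}$ has volume $e^{-o(\beta)}$, Jensen's inequality completes the proof. $\square$

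### C.4 Proof of Lemma 4.4

Let $k$ be smooth and non-decreasing, constant near $0$, with $k(t)=t$ for $t\ge b/2$. Apply the generator of (2.1) to $\exp\{\frac12\beta S\,k(\|x-y\|)\}$. For large $\beta$, the result is non-positive on the annulus $b/2\le\|x-y\|\le2b$. On $B(y,b/2)$ it is at most $C\beta e^{\beta Sb/4}$.

By optional stopping, a process started in $\bar B(y,b)$ leaves $B(y,2b)$ by time $T=e^{\beta Sb/2}$ with probability at most
$$\big(e^{\beta Sb/2}+CT\beta e^{\beta Sb/4}\big)e^{-\beta Sb}\le\tfrac12.$$

Now consider the stationary process. For integers $0\le j\le T$, the events
$$\{\theta_j\in O,\text{ and }\theta_t\notin O\text{ for all }t\in[j+1,j+T]\}$$
are disjoint. There are at least $T$ of them, and each has probability at least $p\,\mu^\eta_\beta(O)/2$. $\square$

### C.5 Conclusion of the proof

**Case (a).** Pass to a subsequence with $h_n\beta_n\ge\varepsilon_0>0$. It suffices to treat $d=1$, since we can add a quadratic in the other coordinates.

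Let $\Phi_1=S(x-4)^2$ with $S=4+2/\varepsilon_0$, and let $\Phi_2=\Phi_1+\psi$. Choose $\psi$ smooth and supported in $O=(-1,1)$, so that $\bar\Phi$ is Morse and has its unique global minimiser in $O$. Both assumptions hold.

Start in $O\times I$, with $n$ large. The index equals $1$ throughout $[\frac12,1]$ with probability at least $\frac14e^{-1/h_n}\ge\frac14e^{-\beta_n/\varepsilon_0}$. Given any such index path, with probability at least $\frac12$ the process stays in $[-2,5]$ until time $\frac12$ and lies in $[3,5]$ at time $1$. Lemma 4.4 with $y=4$ and $b=1$ gives $\mu^{\eta_n}_{\beta_n}(O)\le16e^{-2\beta_n}$.

**Case (b).** By case (a), we may pass to a subsequence with $c\beta_n^{-\alpha}\le h_n\le1/\beta_n$. Choose $D$ with $\max\{d-1,2\alpha\}<D<d$. Then the hypotheses of Lemma 4.3 hold.

*The potential.* Choose $b_0\le1/10$ so that $V$ is constant on $B(\gamma(j),10b_0)$ for $j=0,1$. Pick $y_j\in B(\gamma(j),b_0)\setminus\Gamma$, and $b>0$ with $4b\le\operatorname{dist}(y_j,\Gamma)$ for both $j$. Let $g$ be smooth and even, with $g=0$ on $[3b,\infty)$ and $0<g'\le1$ on $(0,3b)$. Let $\mathcal B$ be a ball containing the $1$-neighbourhood of $\Gamma$.

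For a constant $A$ chosen below, put $M=A|g(0)|$ and
$$\bar\Phi(x)=MV(x)+g(\|x-y_0\|)+A\,g(\|x-y_1\|)+\sum_n\Psi_{\beta_n}(x)+\operatorname{dist}(x,\mathcal B)^2.$$
Here we have thinned the sequence so that the shells $\Sigma_{r_n}$ are disjoint and lie within distance $b$ of $\Gamma$, and so that $\|\nabla\Psi_{\beta_n}\|\le1$ and $|\Psi_{\beta_n}|\le|g(0)|/2$.

The partial sums of $\sum\Psi_{\beta_n}$ converge in $C^1$ and have uniformly bounded Hessians. So $\nabla\Phi_\pm(x)-2x$ is bounded and Lipschitz, and both assumptions hold. Moreover, $\bar\Phi=MV+\Psi_{\beta_n}$ on $\Sigma_{r_n}$. Outside $B(y_0,3b)$ we have $\bar\Phi\ge g(0)/2$, and inside it $\bar\Phi=g(\|x-y_0\|)$. Thus $y_0$ is the unique global minimiser.

Let $O=B(y_0,b)$. Write $\beta=\beta_n$ and $\nu=\mu_{\beta_n}^{\eta_n}$, with $n$ large.

*Entering the pump.* On $B(\gamma(0),10b_0)$, both drifts have norm at most $2$. Fix an index path, $x\in O$ and $z\in K_{\rm in}$. The bridge of $\sqrt{2/\beta}\,W$ from $x$ to $z$ in unit time stays in this ball with probability at least $\frac12$. Under the bridge, the logarithm of the Girsanov weight, stopped at the exit time, has $L^1$ norm at most an absolute constant times $\beta$.

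By Jensen's inequality, the transition density from $x$ to $z$ is therefore at least $e^{-C\beta}$, with $C$ absolute. The index at time $1$ is $+$ with probability at least $\frac14$. By stationarity, for an absolute constant $C_0$,
$$\inf_{K_{\rm in}}p_+\ge e^{-C_0\beta}\,\nu(O).\tag{C.4}$$

*Leaving the pump.* Start in $K_{\rm out}$ and let $\varrho_t=\|\theta_t-y_1\|$, so that $\varrho_0\le2b_0$. Since $g'\ge0$ on $[0,\infty)$, we have $d\varrho_t\le3\,dt+\sqrt{2/\beta}\,dB_t$ while $b\le\varrho_t\le9b_0$, where $B_t$ is a scalar Brownian motion.

By the Cameron–Martin formula, the event that $\sqrt{2/\beta}\,B_t\le b_0-4t$ for all $t\le1$ has probability at least $e^{-5\beta}$. On this event, $\varrho_t$ reaches $b$ before time $1$. Lemma 4.4, with $y=y_1$ and $S=A\min_{[b/2,2b]}g'-1$, gives
$$\nu(K_{\rm out})\le2e^{5\beta-\beta Sb/2}.\tag{C.5}$$

Combining (C.4), Lemma 4.3 and (C.5), we obtain
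$$\nu(O)\le\exp\{(C_0+6-Sb/2)\beta\}.$$
None of $C_0$, $b$ and $g$ depends on $A$. Choosing $A$ so that $Sb/2\ge C_0+7$ gives $\nu(O)\le e^{-\beta}$. $\square$
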